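# A Short Proof of the *Cautionary Tale* on Integrating Studies with Disparate Outcome Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Two studies of the same treatment often record their outcomes on different scales, with no participant measured on both. Parikh, Nguyen, Stuart, Rudolph and Miles (2025) connect the two scales by an affine link. Their main result is that the auxiliary study can lower the efficiency bound for the treatment effect if the slope of the link is known, and cannot if it is unknown. We derive all four of their efficiency theorems from one application of Pythagoras' theorem. Every score is the orthogonal sum of a primary term, an auxiliary term and a nuisance term, and the link controls only the coefficient of the auxiliary term. The proof transforms no density and inverts no matrix. It also covers null effects and single-arm auxiliary studies, where the joint information matrix is singular.

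The original derivation lets the two study means vary freely. If a known intercept is also used to constrain those means, two of the four bounds change. We give their exact replacements, and an example in which the auxiliary study helps although the slope is unknown.

## 1 Introduction

Combining studies can sharpen causal estimates, but the studies must measure comparable things. Opioid withdrawal, for example, was recorded on a self-reported scale in the XBOT trial and on a clinician-rated scale in the POAT study. Motivated by this pair, Parikh et al. (2025) assume that the conditional mean of the primary outcome is $\alpha(X)$ times that of the auxiliary outcome, plus $\beta(X)$. Their Theorems 1–4 give efficient scores and efficiency bounds when the auxiliary study is ignored, and when the link is fully known, partly known or unknown. We follow the May 2025 arXiv version throughout.

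Their derivation introduces a unit-level relation between the outcomes and substitutes it into the outcome density. It then lists the scores case by case, and builds and inverts a joint information matrix for the effect and the slope. The auxiliary information cancels in that last step. We ask: *can the cancellation be seen without the calculation?*

**Contributions.** It can, if each study keeps its own treatment effect as a coordinate and the link stays out of the likelihood.

- We prove the four theorems from a single identity, equation (4). A known slope forces the auxiliary effect to move with the primary effect, so both studies detect the change. An unknown slope lets the auxiliary effect stay still, so only the primary study does.
- The proof verifies orthogonality to all nuisance scores, which the original leaves implicit. It needs no nonsingularity condition.
- We separate two meanings of "$\beta$ is known." The four theorems hold in the model of the original derivation. In the smaller model that also enforces the intercept equation, Theorems 2 and 3 are false in general, and we compute the correct bounds.

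Section 2 reviews related work and Section 3 fixes notation. Section 4 states the results, Section 5 gives two examples, and Section 6 concludes. Appendix A contains the whole proof of Theorems 1–4. Appendix B treats the smaller model and is not needed for them.

## 2 Relevant Literature

Three lines of work bear on our argument.

**Disparate Outcomes.** Theorems 1–4 are due to Parikh et al. (2025), whose Appendix B is the only earlier derivation we know. Wang et al. (2026) study a related design in which a secondary outcome is recorded in both studies.

**Efficiency in Data Fusion.** Yang et al. (2020) determine when a confounded study improves on a trial under parametric models for the effect and the confounding. Li et al. (2023) quantify the gain from external controls. Li (2024) characterizes efficiency under general restrictions on the outcome mean. Our Appendix B follows the same strategy of minimizing pointwise in $X$. Xu et al. (2026) give general bounds when studies share conditional functionals. A known intercept makes a ratio of shifted means common to both studies, an assumption of the kind studied by Wang et al. (2024). Our proofs invoke none of these results.

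**Classical Tools.** Computing a bound from the hardest one-dimensional submodel goes back to Stein (1956). Centering the treatment is the device of Robinson (1988), which Parikh et al. also use. Choosing coordinates with orthogonal scores is the theme of Cox and Reid (1987). The principle that gains require an overidentifying restriction is developed by Chen and Santos (2018). Our contribution is the short route these ideas give to this result.

## 3 Preliminaries

**Setup and Notations.** A unit belongs to the primary study ($S=0$), which records $Y$, or to the auxiliary study ($S=1$), which records $W$. Both record covariates $X$ and a binary treatment $T$. With potential outcomes $Y(t)$ and $W(t)$, we observe independent copies of
$$O=(X,S,T,V),\qquad V=(1-S)Y(T)+SW(T).$$
We usually drop the argument $X$, and write
$$p_s=P(S=s\mid X),\qquad e_s=P(T=1\mid X,S=s),\qquad m_s=\mathbb E[V\mid X,S=s].$$
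Parikh et al. write $\mu_T(X,s)$ for $e_s$, and $\mu_Y(X,0)$ and $\mu_W(X,1)$ for $m_0$ and $m_1$.

**Assumptions & Identification.** We keep their assumptions.

- **A.1.** $(Y(t),W(t))\perp S\mid X$.
- **A.2.** $e_0$ is bounded away from $0$ and $1$.
- **A.3.** $p_0$ is bounded away from $0$ and $1$.
- **A.4.** $(Y(t),W(t))\perp T\mid X,S$.

We also keep their structural model,
$$Y(t)=\theta(X)t+g(X)+\gamma,\qquad W(t)=\phi(X)t+f(X)+\delta .$$
Given $X$, the errors $\gamma$ and $\delta$ are centered normal with positive variances $\sigma_0^2=\sigma_Y^2$ and $\sigma_1^2=\sigma_W^2$. The target is the conditional effect $\theta(X)$.

By A.1 and A.4, $m_0=g+\theta e_0$, $m_1=f+\phi e_1$, and
$$V=m_S+\{(1-S)\theta+S\phi\}(T-e_S)+\varepsilon,\qquad \varepsilon\mid X,S,T\sim\mathcal N(0,\sigma_S^2).\tag{1}$$
The nuisance parameter is $\eta=(m_0,m_1,e_0,e_1,p_1,\sigma_0,\sigma_1)$. The results are the same if the variances are known. If $e_1\in\{0,1\}$, it is held fixed.

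**Efficient Scores and Bounds.** As in the original theorems, bounds are conditional on $X$ and are normalized per unit of the pooled sample. Given $X=x$, model (1) is finite-dimensional. A *path* is a differentiable curve of admissible values of $(\theta,\phi,\eta)$ through the truth. A dot denotes the derivative at the truth, and the path's *score* $R$ is the derivative of the conditional log-likelihood. The efficiency bound is the supremum of the Cramér–Rao bounds of the paths (van der Vaart, 1998, Chapter 25):
$$\mathbb V^\theta(X)^{-1}=\inf\big\{\mathbb E[R^2\mid X]:\ \dot\theta=1\big\}.\tag{2}$$

Minimizing over the other velocities is a least-squares projection. A minimizing $R$ is therefore the *efficient score*, the residual of the $\theta$-score after projection on the scores of the other unknown parameters. The *joint* efficient score of two parameters consists of the residuals of their scores after projection on the $\eta$-scores. When its conditional covariance matrix is invertible, the $\theta$-entry of the inverse is $\mathbb V^\theta(X)$.

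Conditioning on $X$ loses nothing. Perturbing an unknown function in direction $h$ multiplies its score by $h(X)$, and scores for the law of $X$ are orthogonal to all conditional scores. For square-integrable scores, the conditional projections are thus also the projections in the full semiparametric model.

## 4 Data Integration with Disparate Outcome Measures

The two outcomes are connected as follows.

- **A.5.** $\mathbb E[Y(t)\mid X]=\alpha(X)\,\mathbb E[W(t)\mid X]+\beta(X)$ for $t=0,1$.

We take $\alpha\neq0$, as the original formulas divide by it. Comparing slopes and intercepts in $t$ shows that A.5 is the pair of equations
$$\theta=\alpha\phi,\qquad g=\alpha f+\beta.\tag{3}$$

### 4.1 Assumption Sets on $\alpha(X)$ and $\beta(X)$

There are three levels of prior knowledge.

- **A.5(a).** $\alpha$ and $\beta$ are known.
- **A.5(b).** $\beta$ is known and $\alpha$ is not.
- **A.5(c).** Neither is known.

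Parikh et al. treat $m_0$ and $m_1$ as unrestricted nuisance functions in every case, and $\beta$ does not occur in the likelihood they differentiate. Only the first equation of (3) then restricts the paths. We call this the *free-mean model*. It is the setting of their theorems and of Section 4.2.

The *anchored model* enforces both equations of (3), and is treated in Section 4.3. Under A.5(c) the two models coincide, because the second equation merely defines $\beta$. They also coincide when only primary data are used.

### 4.2 Semiparametric Efficiency Bounds

Assume A.1–A.5 and work in the free-mean model. Following Parikh et al., define
$$\Delta_0=\frac{\{V-m_0-\theta(T-e_0)\}(T-e_0)}{\sigma_0^2},\qquad
\Delta_1=\frac{\{\alpha(V-m_1)-\theta(T-e_1)\}(T-e_1)}{\alpha^2\sigma_1^2}.$$
Put
$$D_0=(1-S)\Delta_0,\qquad D_1=S\Delta_1,\qquad I_s=\mathbb E[D_s^2\mid X]=p_s\,\mathbb E[\Delta_s^2\mid X,S=s].$$
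By (1), $I_s=w_se_s(1-e_s)$, where $w_0=p_0/\sigma_0^2$ and $w_1=p_1/(\alpha^2\sigma_1^2)$. Assumptions A.2 and A.3 give $I_0>0$.

**Theorem 1 (Primary data only).** *The efficient score is $R_0^*=D_0$, and $\mathbb V_0^\theta(X)=1/I_0$.*

**Theorem 2 (Known $\alpha$ and $\beta$).** *Under A.5(a), the efficient score is $R_a^*=D_0+D_1$, and $\mathbb V_a^\theta(X)=1/(I_0+I_1)$.*

**Theorem 3 (Known $\beta$ only).** *Under A.5(b), the joint efficient score for $(\theta,\alpha)$ and the bound for $\theta$ are*
$$R_b^*=\begin{pmatrix}D_0+D_1\\ -(\theta/\alpha)D_1\end{pmatrix},\qquad \mathbb V_b^\theta(X)=1/I_0 .$$

**Theorem 4 (Unknown $\alpha$ and $\beta$).** *Under A.5(c), $R_c^*=R_b^*$ and $\mathbb V_c^\theta(X)=1/I_0$.*

**Corollary 1.** *We have $\mathbb V_a^\theta\le\mathbb V_0^\theta=\mathbb V_b^\theta=\mathbb V_c^\theta$. The inequality is strict exactly where $0<e_1<1$.*

Appendix A obtains all of these by showing that every path with $\dot\theta=1$ satisfies
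$$\mathbb E[R^2\mid X]=I_0+(\alpha\dot\phi)^2I_1+\mathbb E[N^2\mid X],\tag{4}$$
where $N$ is the part of the score due to $\eta$.

### 4.3 Efficiency Bounds When the Intercept Is Enforced

Theorems 1 and 4 hold unchanged in the anchored model, by Section 4.1. The other two bounds become the following.

**Proposition 1 (Anchored bounds).** *Assume A.1–A.5, and let $\widetilde{\mathbb V}^\theta$ denote the bound in the anchored model.*

*(i) Under A.5(a),*
$$\big(\widetilde{\mathbb V}_a^\theta\big)^{-1}=I_0+I_1+\frac{w_0w_1}{w_0+w_1}(e_0-e_1)^2 .$$

*(ii) Under A.5(b), if $Q=(1-e_1)f^2+e_1(f+\phi)^2$ is positive, then*
$$\big(\widetilde{\mathbb V}_b^\theta\big)^{-1}=I_0+\frac{w_0I_1}{w_0Q+I_1\phi^2}\left(\frac{m_0-\beta}{\alpha}\right)^2 .$$

**Corollary 2.** *In the anchored model, the bound of Theorem 2 is correct exactly where $e_0=e_1$. When $Q>0$, the bound of Theorem 3 is correct exactly where $e_1\in\{0,1\}$ or $m_0=\beta$.*

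## 5 Two Examples

**A Known Zero Point.** This example checks directly that Theorem 3 does not extend to the anchored model. Take no covariates, $p_s=e_s=1/2$ and $\sigma_s=1$. Let $\alpha=\theta=\phi=f=g=1$, and suppose the analyst knows that $\beta=0$ but does not know $\alpha$. The primary-only bound is $8$.

Let $\bar Y_t$ and $\bar W_t$ be the arm means, and set
$$\hat\theta=\bar Y_1-\bar Y_0-\tfrac3{10}\big(\bar Y_1\bar W_0-\bar Y_0\bar W_1\big).$$
The expression in parentheses vanishes at the population means whenever $\beta=0$, whatever the value of $\alpha$. So $\hat\theta$, a smooth function of sample means, is consistent and regular throughout the anchored model.

The means $(\bar Y_0,\bar Y_1,\bar W_0,\bar W_1)$ are asymptotically independent, each with asymptotic variance $4$. At their limit $(1,2,1,2)$, the gradient of $\hat\theta$ is $(-4,7,-6,3)/10$. Its asymptotic variance is therefore
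$$4\,(16+49+36+9)/100=22/5<8 .$$
This attains the bound of Proposition 1(ii), whose right side is $1/8+9/88=5/22$.

**A Single-Arm Auxiliary Study.** In the opioid application, Parikh et al. describe the auxiliary participants as receiving buprenorphine-naloxone, the comparator. This is the case $e_1=0$, so $I_1=0$ and all four free-mean bounds agree. In the anchored model, a fully known link adds information $w_0w_1e_0^2/(w_0+w_1)>0$. The gain in this design comes entirely from the intercept equation.

## 6 Discussion & Conclusion

**Summary.** In the free-mean model, the auxiliary study contributes information only to the extent that its treatment effect is forced to move with the primary one. Identity (4) makes this precise and yields the four efficiency theorems of Parikh et al. (2025). Enforcing a known intercept also ties the study means together, and Proposition 1 measures the further gain.

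**Limitations & Future Work.** We retain the original Gaussian errors and conditional bounds. The misspecification and finite-sample results of Parikh et al. are separate statements that we do not address. We also leave aside estimators that attain the anchored bounds for averaged effects with continuous covariates. The constructions of Li (2024) and Xu et al. (2026) are natural starting points.

## Appendix A. Proof of Theorems 1–4 (Efficient Scores and Bounds)

**The identity.** Up to a constant, the conditional log-likelihood is
$$\ell=\log P(S,T\mid X)-\log\sigma_S-\varepsilon^2/(2\sigma_S^2),$$
where $\varepsilon$ is the residual in (1). Its partial derivatives in $\theta$ and $\phi$ are $D_0$ and $\alpha D_1$. Every path therefore has score
$$R=\dot\theta\,D_0+\alpha\dot\phi\,D_1+N,\tag{5}$$
where $N$ collects the derivatives in $\eta$. Moving $\eta$ shifts $\varepsilon$ by a function of $(X,S)$ alone, so $N=a(X,S,T)+b(X,S,\varepsilon)$ for some functions $a$ and $b$.

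Given $(X,S)$, each $D_s$ is a multiple of $(T-e_S)\varepsilon$, a product of independent centered variables. Averaging over $\varepsilon$ makes $D_sa$ vanish, and averaging over $T$ makes $D_sb$ vanish. Also $D_0D_1=0$, because no unit is in both studies. The three terms of (5) are thus orthogonal given $X$, which proves (4).

**The four cases.** Since $\eta$ is free, we minimize (4) by holding it fixed, so that $N=0$.

*Primary data only.* The $D_1$ term is absent. The minimum is $I_0$, attained at $R=D_0$. This is Theorem 1.

*Known slope.* The equation $\theta=\alpha\phi$ forces $\alpha\dot\phi=1$. The minimum is $I_0+I_1$, attained at $R=D_0+D_1$. This is Theorem 2.

*Unknown slope.* If $\phi\ne0$, hold $\phi$ fixed and let $\alpha=\theta/\phi$ follow $\theta$. Then $\dot\phi=0$ and the minimum is $I_0$. If $\phi=0$, then $\theta=0$, and the path $(\theta,\phi)=(u,u/k)$, with slope $k$, passes through the truth for every $k\neq0$. Letting $k\to\infty$ shows that the infimum is again $I_0$.

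For the joint score, substitute $\alpha\dot\phi=\dot\theta-\phi\dot\alpha$ in (5). The scores of $\theta$ and $\alpha$ are $D_0+D_1$ and $-\phi D_1=-(\theta/\alpha)D_1$. Both are already orthogonal to every $N$, so they form the joint efficient score. Nothing here involves $\beta$, so this proves Theorems 3 and 4. ∎

## Appendix B. Proof of Proposition 1 (Anchored Bounds)

With $\beta$ fixed, use $(\theta,g,\alpha)$ as coordinates for the outcome means. In case (ii), $Q>0$ implies $(f,\phi)\ne(0,0)$, so (3) determines $\alpha$ smoothly along every path. The mean of $V$ is $g+\theta T$ in the primary study and $(g-\beta+\theta T)/\alpha$ in the auxiliary study.

Let $M=\varepsilon/\sigma_0^2$ if $S=0$, and $M=\varepsilon/(\alpha\sigma_1^2)$ if $S=1$. A path with $(\dot\theta,\dot g,\dot\alpha)=(1,-c,d)$ has score
$$M\{T-c-dS(f+\phi T)\}+N'.$$
Here $N'$ comes from $P(S,T\mid X)$ and the variances. It is even in $\varepsilon$, while the first term is odd. The two terms are therefore orthogonal, and we may take $N'=0$. By (2), it remains to minimize
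$$I_0+w_0(e_0-c)^2+w_1\,\mathbb E\big[\{T-c-d(f+\phi T)\}^2\mid X,S=1\big].\tag{6}$$
For $B\ge0$ and real $r,q$, completing the square gives
$$\min_c\big\{w_0(e_0-c)^2+B(r+qc)^2\big\}=\frac{w_0B\,(r+qe_0)^2}{w_0+Bq^2}.\tag{7}$$

**(i) Known slope.** Here $d=0$, and the last term of (6) is $I_1+w_1(e_1-c)^2$. Applying (7) with $(B,r,q)=(w_1,e_1,-1)$ gives the claim.

**(ii) Unknown slope.** First minimize over $d$. For functions $u,v$ on $\{0,1\}$, with the inner product that has weights $1-e_1$ and $e_1$, Lagrange's identity gives
$$\min_d\|u-dv\|^2=\frac{\|u\|^2\|v\|^2-\langle u,v\rangle^2}{\|v\|^2}=\frac{e_1(1-e_1)\{u(1)v(0)-u(0)v(1)\}^2}{\|v\|^2}.$$
Take $u(t)=t-c$ and $v(t)=f+\phi t$. Then $\|v\|^2=Q$ and $u(1)v(0)-u(0)v(1)=f+\phi c$, so the last term of (6) becomes $I_1(f+\phi c)^2/Q$. Now apply (7) with $(B,r,q)=(I_1/Q,f,\phi)$. The claim follows because $f+\phi e_0=(m_0-\beta)/\alpha$ by (3). ∎
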